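# Permutation inference for mean survival times of uncured sub-populations: a necessary and sufficient condition for asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** When some patients are cured, two treatments can be compared through the mean survival times of those who are not. Dobler and Musta proved that the permutation distribution of the studentized difference is asymptotically standard normal if follow-up extends strictly beyond the last possible event and the sample sizes are of the same order. They conjectured an extension to the boundary case. We determine exactly when the normal limit holds, for arbitrary sample sizes and allowing ties, unbounded event times and infinite asymptotic variance. The criterion is that one explicit Lyapunov-type ratio tends to zero, and it has an equivalent version computed from the data. The conjecture follows. We also obtain sharp limits on the imbalance of the samples. Under the original follow-up assumption, with $n_1\le n_2$, normality holds for all distributions if and only if $n_2=o(n_1^{3/2})$, and the type-I error can tend to one when $n_2/n_1^2\to\infty$.

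## 1. Introduction

Many time-to-event studies include subjects who will never experience the event [13]. Two treatments may then differ both in how many patients they cure and in how long the other patients survive. To quantify the second effect, Dobler and Musta [6] proposed the difference of the mean survival times (MST) of the uncured, together with a studentized permutation test. Such a test is exact for exchangeable samples. Otherwise its justification is that the statistic and its permutation distribution have the same normal limit.

The main nonparametric result of [6] establishes this limit (Theorem 2 and Corollary 2; we use the numbering of Part I of the first arXiv version). It assumes that in each group the event times have a bounded support which ends strictly before follow-up does, and that the sample sizes are of the same order. For the studentized statistic, continuity is assumed as well. Dobler and Musta conjectured that the two supports may be allowed to end at the same point, under continuity and further conditions on the censoring.

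Studentized permutation tests were developed in [15, 11, 2], and they were applied to restricted mean survival times in [4]. The general theory of Chung and Romano [2] treats asymptotically linear estimators with finite variance and comparable sample sizes. Without a restriction of time, the classical limit theory for the Kaplan–Meier estimator uses integrability conditions on the censoring [7, 19, 16, 1]. Under such a condition, Dobler [5] justified Efron's bootstrap on the whole line, and Tai, Wang and Wells [17] obtained weak convergence of the estimated survival function of the uncured.

Necessary and sufficient conditions for normality are known for uncensored means. They are due to Hájek [9] for sampling without replacement, to Giné, Götze and Mason [8] for Student's statistic, and to Mason and Shao [14] for its bootstrap version; see also [10] for linear resampling statistics. We know of no such characterization for the test of [6]. The additional difficulty is that a late event has a large weight, which depends on the permutation through a small risk set.

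The contributions of this paper are the following.

- We give a necessary and sufficient condition for the normal limit of the permutation distribution. No continuity, bounded support, finite variance or balance of sample sizes is assumed.
- We prove the conjecture of [6], assuming only that both asymptotic variances are finite.
- We justify the test in cases where the estimator has infinite asymptotic variance, for example with uniform event and censoring times on a common interval.
- We show that $n_2=O(n_1)$, $n_2=o(n_1^{3/2})$ and $n_2=o(n_1^2)$ are the exact limits on imbalance in three follow-up regimes.

Section 2 describes the model and Section 3 states the results. Examples follow in Section 4 and a discussion in Section 5. The proofs are in Appendix A.

## 2. Model and notation

For $i=1,2$, let $T_{i1},\dots,T_{in_i}$ be i.i.d. survival times in $[0,\infty]$, where $\infty$ stands for cure. Let $C_{i1},\dots,C_{in_i}$ be i.i.d. finite censoring times. All these variables are independent. We observe $Y_{ij}=T_{ij}\wedge C_{ij}$ and $\Delta_{ij}=\mathbf 1\{T_{ij}\le C_{ij}\}$.

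Write $F_i=1-S_i$ for the improper distribution function of $T_{i1}$ on $[0,\infty)$. The cure fraction is $p_i=\mathbb P(T_{i1}=\infty)$, and the uncured have distribution $F_{u,i}=F_i/(1-p_i)$. The right endpoints of $F_{u,i}$ and of the censoring distribution are $\tau_{0,i}$ and $\tau_i$. Both may be infinite. Put
$$\bar G_i(t)=\mathbb P(C_{i1}\ge t),\qquad y_i(t)=S_i(t-)\bar G_i(t),\qquad d\Lambda_i(t)=\frac{dF_i(t)}{S_i(t-)},\qquad w(t)=1+t.$$

We label the groups so that $n_1\le n_2$, and set $n=n_1+n_2$, $\kappa=n_1/n$ and $a_n=\sqrt{n_1n_2/n}$. Limits are taken along an arbitrary sequence of sample sizes with $n_1\to\infty$. In particular, $\kappa$ may tend to zero.

### Mean survival time of the uncured

The parameter of interest is $m=\mu_1-\mu_2$, where $\mu_i=\mathbb E[T_{i1}\mid T_{i1}<\infty]$. The following assumption is in force throughout.

**(A)** For $i=1,2$, we have $p_i\in(0,1)$, the distribution $F_{u,i}$ has a finite mean and is not a point mass, and $\bar G_i>0$ holds $F_i$-almost everywhere.

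The last requirement is sufficient follow-up, which makes $\mu_i$ identifiable. A point mass is excluded because the estimator of $\mu_i$ then has variance zero.

### Conditions on the tails

The main theorem needs only (A). Some of its consequences use one of two conditions on the weight $\xi_i=\Delta_{i1}w(Y_{i1})/y_i(Y_{i1})$ of group $i$:

**(V)** $\int w^2\,dF_i/\bar G_i<\infty$, or equivalently $\mathbb E\xi_i^2<\infty$.

**(N)** The function $M_i(x)=\mathbb E[\xi_i^2;\,\xi_i\le x]$ is slowly varying at infinity.

For bounded event times, (V) is Gill's condition $\int dF_i/\bar G_i<\infty$. The assumption $\tau_{0,i}<\tau_i$ implies (V), and (V) implies (N).

## 3. Estimation, asymptotics, and random permutation

### Estimators

Let $\hat S_i$ be the Kaplan–Meier estimator in group $i$, kept constant after the last event, and let $\hat p_i=\hat S_i(\infty)$. With $d_i(t)$ events and $R_i(t)$ subjects at risk at time $t$, define
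$$\hat\mu_i=\int_0^\infty\frac{\hat S_i(t)-\hat p_i}{1-\hat p_i}\,dt,\qquad \hat g_i(t)=\frac{\int_0^t\hat S_i(u)\,du-\hat\mu_i}{1-\hat p_i},$$
$$\hat\sigma_i^2=n_i\sum_{t:\,0<d_i(t)<R_i(t)}\frac{\hat g_i(t)^2\,d_i(t)}{R_i(t)\{R_i(t)-d_i(t)\}}.$$
Set $\hat m=\hat\mu_1-\hat\mu_2$ and $\hat\sigma^2=(1-\kappa)\hat\sigma_1^2+\kappa\hat\sigma_2^2$. These are the estimators of [6]. In particular, $\hat\sigma_i^2$ is the plug-in version of formula (I.6) there, written as the integral of a square.

A superscript $\pi$ indicates that the pooled pairs $(Y,\Delta)$ have been reassigned to the groups by an independent uniform random permutation. We study
$$Q^\pi=a_n\hat m^\pi/\hat\sigma^\pi .$$
Any statistic that is undefined is set to zero.

### The condition for a normal permutation limit

Let $(Y,\Delta)$ be drawn from group 1 with probability $\kappa$ and from group 2 otherwise. Define
$$y=\kappa y_1+(1-\kappa)y_2,\qquad \xi=\frac{\Delta\,w(Y)}{y(Y)},\qquad \psi(x)=x^2\wedge x,\qquad \chi(x)=x^3\wedge x .$$
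For large $n$ there is a unique $b_n>0$ with
$$n_1\,\mathbb E\big[\psi(\xi/b_n)\wedge\kappa^{-1}\big]=1. \tag{1}$$
Indeed, the left side is continuous in $b_n$ and decreases from $n\mathbb P(\Delta=1)$ to $0$, strictly once it is below its supremum. Our criterion is the Lyapunov-type ratio
$$\gamma_n=n_1\,\mathbb E\big[\chi(\xi/b_n)\wedge\kappa^{-1}\big]\in[0,1]. \tag{2}$$

To define its empirical version, order the pooled sample as $Y_1\le\dots\le Y_n$, with events placed before censorings in case of ties. Let $\mathcal E=\{j:\Delta_j=1\}$, $r_j=n-j+1$ and $w_j=w(Y_j)$. Define $s>0$, $u_j$ and $\hat\gamma_n$ by
$$u_j=\frac{w_j}{\kappa r_js},\qquad \kappa\sum_{j\in\mathcal E}\psi(u_j)=1,\qquad \hat\gamma_n=\kappa\sum_{j\in\mathcal E}\chi(u_j). \tag{3}$$
Finally, let $\hat g$ be the analogue of $\hat g_i$ for the pooled sample, and put
$$\tilde\sigma^2=n\sum_{j\in\mathcal E,\ u_j\le1}\hat g(Y_j)^2/r_j^2 .$$

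**Theorem 1.** *Under (A), the following statements are equivalent.*

*(i) $\gamma_n\to0$.*

*(ii) $\hat\gamma_n\to0$ in probability.*

*(iii) The conditional distribution of $Q^\pi$ given the data converges weakly in probability to $\mathcal N(0,1)$.*

*If they hold, then $\hat\sigma^\pi/\tilde\sigma\to1$ in probability.*

When (iii) holds, we say that *the permutation limit is normal*. The next theorem evaluates the criterion.

**Theorem 2.** *Assume (A) and fix the sequence of sample sizes.*

*a) The permutation limit is normal, whatever the sample sizes, if $\int w^2\,d(F_1+F_2)/\bar G_2<\infty$. The same is true if both groups satisfy (N) and $c\bar G_1\le\bar G_2\le C\bar G_1$ for some constants $c,C>0$.*

*b) The permutation limit is normal for every pair of groups satisfying (V) if and only if $n_2=O(n_1)$.*

*c) It is normal for every pair of groups with $\tau_{0,i}<\tau_i$, $i=1,2$, if and only if $n_2=o(n_1^{3/2})$.*

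*d) Suppose that group 1 satisfies (V) and that $F_1$ gives positive mass to $\{\bar G_2=0\}$. Then the permutation limit is normal if and only if $n_2=o(n_1^2)$. If $n_2/n_1^2\to\infty$, then $Q^\pi\to-\infty$ in probability.*

*The counterexamples in b) and c) can be chosen with continuous distributions, bounded supports and $m=0$.*

Suppose that $\kappa\to\kappa_0$. The pooled hazard
$$d\Lambda_{(n)}=\{\kappa y_1\,d\Lambda_1+(1-\kappa)y_2\,d\Lambda_2\}/y$$
then has a limit $\Lambda_*$, described in the appendix. Let $S_*$, $p_*$ and $\mu_*$ be the corresponding survival function, cure fraction and MST, and let $g(t)=\{\int_0^tS_*-\mu_*\}/(1-p_*)$. The first corollary proves the conjecture of [6]. It allows $\tau_{0,i}=\tau_i\le\infty$.

**Corollary 1.** *Let both groups satisfy (V), let $\kappa\to\kappa_0>0$, and put $y_*=\kappa_0y_1+(1-\kappa_0)y_2$. Then, in probability,*
$$\hat\sigma^{\pi2}\to\sigma_*^2=\int\frac{g(t)^2\,d\Lambda_*(t)}{y_*(t)\,(1-\Lambda_*\{t\})}\in(0,\infty),$$
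*and the conditional distribution of $a_n\hat m^\pi$ converges weakly in probability to $\mathcal N(0,\sigma_*^2)$.*

### Inference

Let $q^\pi_\alpha$ be the conditional $\alpha$-quantile of $Q^\pi$, for $\alpha\in(0,1)$.

**Corollary 2.** *Let both groups satisfy (N). Then $a_n(\hat m-m)/\hat\sigma\xrightarrow{d}\mathcal N(0,1)$ for every sequence of sample sizes.*

*If also $\gamma_n\to0$, then the test that rejects $H_0:m\le0$ for $a_n\hat m/\hat\sigma>q^\pi_{1-\alpha}$ has limiting rejection probability $\alpha$ at $m=0$ and $1$ at $m>0$. Moreover, the interval*
$$[\hat m-q^\pi_{1-\alpha/2}\hat\sigma/a_n,\ \hat m-q^\pi_{\alpha/2}\hat\sigma/a_n]$$
*covers $m$ with probability tending to $1-\alpha$.*

**Remark 1.** Consider Theorem 2d) with $n_2/n_1^2\to\infty$, $m=0$ and (N) in group 2. The test statistic is asymptotically standard normal, while $q^\pi_{1-\alpha}\to-\infty$ in probability. Hence the type-I error of the permutation test tends to one, although the test with normal quantiles keeps its level.

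## 4. Examples

The cure fractions below are arbitrary, and $\asymp$ means equality up to bounded positive factors. We check (N) by (12). In Settings 1–3, failure of normality follows from Lemma 6 at the stated times $t_n$.

*Setting 1.* In both groups, let $\bar G_i(t)\asymp(1-t)^a$ and let $F_{u,i}$ have a density $\asymp(1-t)^{\beta-1}$ on $[0,1]$, where $a,\beta>0$. For any sample sizes, the permutation limit is normal if and only if $\beta\ge a$.

Indeed, (V) holds for $\beta>a$. For $\beta=a$, we have $M_i(x)\asymp\log x$ and $x^2\mathbb P(\xi_i>x)=O(1)$, so (N) holds although (V) fails. This case includes uniform event and censoring times. For $\beta<a$, take $1-t_n=n_1^{-1/(a+\beta)}$. Then $n_1\mathbb E[\xi^2;Y<t_n]\asymp(1-t_n)^{-2a}$.

*Setting 2.* In both groups, let the uncured have exponential lifetimes with rate $\lambda$, and let censoring be exponential with rate $\lambda_C$. For any sample sizes, the permutation limit is normal if and only if $\lambda_C\le\lambda$. Strict inequality gives (V). At equality, $M_i(x)\asymp\log^3x$ and $x^2\mathbb P(\xi_i>x)\asymp\log^2x$. For $\lambda_C>\lambda$, take $t_n=\log n_1/(\lambda+\lambda_C)$.

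*Setting 3.* Let the lifetimes of the uncured be uniform on $[0,1]$ and $[1/4,3/4]$, with censoring uniform on $[0,2]$ and $[0,1]$, respectively. Then $m=0$ and $\tau_{0,i}<\tau_i$, but normality fails for $n_2\asymp n_1^{3/2}$. Here $y(t)\asymp\kappa+1-t$ on $[0,1]$, $\mathbb E\xi^2=O(1)$ and $n_1\kappa^2\asymp1$. Take $t_n=1-\kappa$.

*Setting 4.* Let the lifetimes of the uncured be uniform on $[0,6]$ and $[2,4]$, with censoring uniform on $[0,7]$ and $[0,5]$, respectively. Again $m=0$ and $\tau_{0,i}<\tau_i$. Theorem 2d) and Remark 1 apply.

## 5. Discussion

With comparable sample sizes, permutation needs nothing beyond the finite variances that justify the usual normal approximation. With comparable censoring, the sample sizes may be arbitrary. Caution is needed when a much smaller group is followed for longer. The two permuted samples then see different parts of the tail, and studentization cannot remove the resulting shift.

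Theorem 1 characterizes the normal limit. Its failure does not always imply a wrong level, since the test is exact under exchangeability. The statistic $\hat\gamma_n$ needs no resampling and could serve as a diagnostic, but we have not calibrated it for finite samples. The logistic-Cox model of Part II of [6] is not treated here.

## Appendix A: Proofs

The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. Since $y_i\,d\Lambda_i$ is the sub-distribution of the observed events in group $i$,
$$\mathbb E[\Delta f(Y)]=\int fy\,d\Lambda_{(n)}\quad(f\ge0),\qquad \Lambda_{(n)}\le\Lambda_1+\Lambda_2,\qquad \int w\,d\Lambda_i<\infty .$$
In particular, $\mathbb E\xi\le C$. For $f\in\{\psi,\chi\}$ and $\lambda\ge1$,
$$\lambda f(x)\le f(\lambda x)\le\lambda^3f(x),\qquad \chi(x)=(1\wedge x)\psi(x),\qquad \{1\wedge\kappa\psi(x)\}^2\le1\wedge\kappa\chi(x). \tag{4}$$
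Using $\xi\ge\Delta$ in (1), and splitting (1) at $\xi=\varepsilon b_n$, we obtain
$$b_n^2\ge cn_1,\qquad 1\le n_1b_n^{-2}\,\mathbb E[\xi^2;\xi\le\varepsilon b_n]+\gamma_n/\varepsilon\quad(0<\varepsilon\le1). \tag{5}$$

### Preliminary lemmas

The first lemma is an elementary form of Wellner's ratio limit theorem [18].

**Lemma 1.** *Let $Z$ be a nonincreasing random function on a subset of $\mathbb R$, with $\operatorname{Var}Z(t)\le z(t)=\mathbb EZ(t)$. For $a>0$ and $\varepsilon\in(0,1)$,*
$$\mathbb P\Big(\sup_{t:\,z(t)\ge a}|Z(t)/z(t)-1|>2\varepsilon\Big)\le \frac{8}{\varepsilon^3a}.$$

*Proof.* Let $z_l=a(1+\varepsilon)^l$ and $B_l=\{z_l\le z<z_{l+1}\}$. By Chebyshev's inequality, for $t\in B_l$ each of the events $\{Z(t)>z_{l+1}+\varepsilon z_l\}$ and $\{Z(t)<z_l-\varepsilon z_l\}$ has probability at most $2/(\varepsilon^2z_l)$. Each family is nested in $t$, so the same bound holds for its union over $B_l$. Outside these unions, $|Z-z|\le2\varepsilon z$ on $B_l$. Sum over $l\ge0$. ∎

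For a nonzero measure $L$ on $[0,\infty)$ with $\int w\,dL<\infty$, put $S_L(t)=e^{-L[0,t]}$, $p_L=S_L(\infty)$ and $\mu(L)=\int_0^\infty(S_L-p_L)\,dt/(1-p_L)$. Define
$$g_L(t)=\frac{\int_0^tS_L-\mu(L)}{1-p_L}=\frac{p_L\{t-\mu(L)\}-\int_t^\infty(S_L-p_L)}{1-p_L}. \tag{6}$$
For signed measures we use the norm $\|h\|=\sup_t|\int_{[0,t]}w\,dh|$.

**Lemma 2.** *The function $g_L/w$ is bounded, and $|\int g_L\,dh|\le C\|h\|$. If $L',L''\to L$ in this norm, then $\sup|g_{L'}-g_L|/w\to0$ and*
$$\mu(L')-\mu(L'')=\int g_L\,d(L'-L'')+o(\|L'-L''\|).$$
*If $L$ is not concentrated at one point, there is $t_1$ with $L(t_1,\infty)>0$ and $\inf_{t\ge t_1}g_L(t)/w(t)>0$.*

*Proof.* Integration by parts gives $\sup_t|h[0,t]|\le\|h\|$. By (6), $g_L=\alpha_Lw+\beta_L$, where $\alpha_L=p_L/(1-p_L)$ and $\beta_L$ has bounded variation. Another integration by parts gives
$$\Big|\int g_L\,dh\Big|\le\{\alpha_L+\sup|\beta_L|+\mathrm{TV}(\beta_L)\}\,\|h\| .$$

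Let $L'\to L$. Then $L'(t,\infty)\to L(t,\infty)$ uniformly in $t$, and $\int t\,dL'\to\int t\,dL$. By Scheffé's lemma, these tail functions also converge in $L^1(dt)$. Hence so does $S_{L'}(t)-p_{L'}=p_{L'}(e^{L'(t,\infty)}-1)$. It follows that $\alpha_{L'}\to\alpha_L$, and that $\beta_{L'}\to\beta_L$ uniformly and in total variation. Therefore $\sup|g_{L'}-g_L|/w\to0$ and $|\int(g_{L'}-g_L)\,dh|\le o(1)\|h\|$.

Differentiating $\mu(L)=\int(e^{L(t,\infty)}-1)\,dt/(e^{L[0,\infty)}-1)$ along the segment $L_\theta=\theta L'+(1-\theta)L''$ gives
$$\mu(L')-\mu(L'')=\int_0^1\!\int g_{L_\theta}\,d(L'-L'')\,d\theta .$$
The expansion follows.

Finally, $g_L$ is continuous and increasing, and $g_L/w\to\alpha_L>0$ at infinity. If $L$ has unbounded support, any large $t_1$ will do. If its support ends at $\tau<\infty$, then $g_L(\tau)=\alpha_L\{\tau-\mu(L)\}>0$, and we take $t_1$ slightly below $\tau$. ∎

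Let $\kappa\to\kappa_0\in[0,1/2]$. On $\{y_1+y_2>0\}$, the ratio $\kappa y_1/y$ converges pointwise to a function $\omega$. If $\kappa_0=0$, then $\omega=\mathbf 1\{y_2=0\}$. By dominated convergence, $\|\Lambda_{(n)}-\Lambda_*\|\to0$, where
$$d\Lambda_*=\omega\,d\Lambda_1+(1-\omega)\,d\Lambda_2 .$$
The atoms of $\Lambda_*$ are at most $1-(p_1\wedge p_2)$. Let $\delta_t$ be the unit mass at $t$, let $\varphi(x)=-\log(1-x)-x$, and set
$$L_*=\Lambda_*+\sum_t\varphi(\Lambda_*\{t\})\,\delta_t .$$
Then $S_*=S_{L_*}$ and $g=g_{L_*}$. Since $\omega<1$ on $\{y_2>0\}$, we have $\Lambda_2\ll L_*$. Thus $L_*$ is not concentrated at one point. From now on, $t_1$ is the point that Lemma 2 provides for $L_*$.

Let $R(t)$ be the pooled number at risk, and let $\ell(r)=-\log(1-1/r)$. Put
$$\hat\Lambda=\sum_{j\in\mathcal E}\frac{\delta_{Y_j}}{R(Y_j)},\qquad \hat L=\sum_{j\in\mathcal E}\ell(r_j)\,\delta_{Y_j}.$$
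Over $d$ tied events with $R$ subjects at risk, $\prod(1-1/r_j)=1-d/R$ and $\sum1/\{r_j(r_j-1)\}=d/\{R(R-d)\}$. Hence $S_{\hat L}$ is the pooled Kaplan–Meier estimator, and our ordering of ties changes none of the estimators.

**Lemma 3.** *Let $\kappa\to\kappa_0$. The following convergences hold in probability.*

*a) $\max_{\mathcal E}|R(Y_j)/\{ny(Y_j)\}-1|\to0$ and $\min_{\mathcal E}r_j\to\infty$. With probability tending to one, $c\le r_j/\{ny(Y_j)\}\le2$ for all $j\in\mathcal E$.*

*b) $\|\hat\Lambda-\Lambda_*\|\to0$ and $\|\hat L-L_*\|\to0$.*

*c) The sum $\sum_{\mathcal E}\hat g(Y_j)^2/\{r_j(r_j-1)\}$ tends to zero. It is positive with probability tending to one.*

*Proof.* For fixed $a$, the expected number of events in $\{ny\le a\}$ is
$$\sum_i\int_{\{ny\le a\}}n_iy_i\,d\Lambda_i\le a\sum_i\Lambda_i\{n_iy_i\le a\},$$
which tends to zero by (A). Lemma 1 with $Z=R$ and large $a$ therefore gives the first assertion of a), as well as $\min_{\mathcal E}R(Y_j)\to\infty$.

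Consequently, $\hat\Lambda$ differs by $o_P(1)$ in norm from $\sum_{\mathcal E}\delta_{Y_j}/\{ny(Y_j)\}$, whose expectation is $\Lambda_{(n)}$. Consider the contribution of group $i$ to this measure, weighted by $w$. It has density $n_iw/(ny)$ with respect to the empirical sub-distribution of the events of that group.

On the bounded interval $\{y_i\ge\varepsilon\}$, this density is monotone and bounded uniformly in $n$. There the Glivenko–Cantelli theorem shows that the contribution differs from its expectation by $o_P(1)$ in norm. Outside the interval, its expected mass is at most $\int_{\{y_i<\varepsilon\}}w\,d\Lambda_i$, which vanishes as $\varepsilon\to0$. Hence $\|\hat\Lambda-\Lambda_*\|\to0$.

In particular, the atoms of $\hat\Lambda$ converge uniformly and stay away from $1$. Since $R(Y_j)(1-\hat\Lambda\{Y_j\})\le r_j\le R(Y_j)$, the rest of a) follows.

Next, $\hat L=\hat\Lambda+\sum_t\varphi(\hat\Lambda\{t\})\delta_t$. Outside a fixed finite set, all atoms of $\Lambda_*$ and, with probability tending to one, of $\hat\Lambda$ are below $\varepsilon$. As $\varphi(x)\le x^2$ for small $x$, they contribute $O(\varepsilon)$ in norm to the sums involving $\varphi$. The finitely many other terms converge. This proves b).

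By Lemma 2, the sum in c) is $O_P(1)\max_{\mathcal E}(w_j/r_j)\int w\,d\hat L$. For every $t$,
$$\max_{\mathcal E}\frac{w_j}{r_j}\le\frac{w(t)}{\min_{\mathcal E}r_j}+\int_{(t,\infty)}w\,d\hat L,$$
so the maximum tends to zero. The sum is positive as soon as $\hat L(t_1,\infty)>0$ and $\hat g>0$ on $(t_1,\infty)$, and this has probability tending to one. ∎

A single sample can be regarded as two pooled halves. Thus Lemmas 2 and 3 also show that $\hat\mu_i\to\mu_i$ and $\hat\sigma_i^2/n_i\to0$ in probability, and that $\mathbb P(\hat\sigma_i>0)\to1$.

### The permutation distribution for fixed data

Call a deterministic sequence of data sets *regular* if
$$\kappa\to\kappa_0,\qquad\|\hat L-L_*\|\to0,\qquad\min_{\mathcal E}r_j\to\infty,\qquad s\to0 .$$
In Lemmas 4 and 5 only the permutation is random. Sums run over $j\in\mathcal E$, and $x_j=u_jg(Y_j)/w_j$, so that $|x_j|\le Cu_j$.

The next proof combines Hájek's idea of comparing sampling without replacement with Bernoulli sampling [9] and the martingale structure of permuted group labels [15, 12].

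**Lemma 4.** *For a regular sequence, the permutation can be constructed jointly with independent Bernoulli$(\kappa)$ variables $\eta_j$ such that*
$$\frac{(1-\kappa)\hat m^\pi}{s}=U+o_P(1),\qquad \frac{(1-\kappa)^2\hat\sigma^{\pi2}}{a_n^2s^2}=V+o_P(1),$$
*where $U=\sum x_j(\eta_j-\kappa)$ and $V=\sum x_j^2(\eta_j-\kappa)^2$.*

*Proof. Step 1: the coupling.* Let $\zeta_1,\dots,\zeta_n$ be independent and uniform on $(0,1)$. Starting from $A_1=n_1$, define
$$q_j=A_j/r_j,\qquad e_j=\mathbf 1\{\zeta_j\le q_j\},\qquad A_{j+1}=A_j-e_j,\qquad \eta_j=\mathbf 1\{\zeta_j\le\kappa\}.$$
Then $\{j:e_j=1\}$ is a uniform random subset of size $n_1$. We take it as the first permuted sample. The numbers at risk in the two permuted samples are $A_j$ and $A_j'=r_j-A_j$. Their Kaplan–Meier estimators correspond to
$$L_1=\sum_{e_j=1}\ell(A_j)\,\delta_{Y_j},\qquad L_2=\sum_{e_j=0}\ell(A_j')\,\delta_{Y_j}.$$

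Fix $K\ge1$ and let $\mathcal E_K=\{j\in\mathcal E:u_j\le K\}$. By (3),
$$\kappa\sum_{\mathcal E_K}u_j^2\le K,\qquad \kappa\sum_{u_j>1}u_j\le1,\qquad \sum(\kappa u_j)^2\le2. \tag{7}$$
The event $\Omega_K$ that $e_j=\eta_j=0$ for all $j\in\mathcal E\setminus\mathcal E_K$ thus has probability at least $1-2/K$. Since $K$ is arbitrary, it suffices to prove the expansions on $\Omega_K$.

The variables $A_j$ and $A'_j$ are hypergeometric and nonincreasing in $j$. Their means satisfy $\kappa r_j\ge1/(Ks)\to\infty$ on $\mathcal E_K$ and $(1-\kappa)r_j\to\infty$ uniformly on $\mathcal E$. By Lemma 1, there are numbers $\varepsilon_n\to0$ such that, with probability tending to one,
$$\max_{\mathcal E_K}\Big|\frac{q_j}{\kappa}-1\Big|\le\varepsilon_n,\qquad \max_{\mathcal E}\Big|\frac{1-q_j}{1-\kappa}-1\Big|\le\varepsilon_n. \tag{8}$$

*Step 2: the estimators.* Let $\nu=\sum(u_j/w_j)(\eta_j-\kappa)\delta_{Y_j}$. Doob's inequality for the terms with $u_j\le1$ and a first moment bound for the others give $\|\nu\|=O_P(1)$. We claim that
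$$\Big\|\frac{L_1-\hat L}{s}-\nu\Big\|=o_P(1),\qquad \Big\|\frac{L_2-\hat L}{s}+\frac{\kappa}{1-\kappa}\,\nu\Big\|=o_P(1). \tag{9}$$

We have $|\ell(r)-1/r|\le r^{-2}$ for $r\ge2$, and $1/r_j\le\kappa u_js$. On $\Omega_K$ and (8), replacing $\ell(r)$ by $1/r$ in all three measures therefore changes the norms in (9) by at most
$$Cs\Big\{\sum_{\mathcal E_K}e_ju_j^2+\sum(\kappa u_j)^2\Big\}=O_P(s).$$
After this replacement, the $w$-weighted increments for $j\in\mathcal E_K$ are
$$\frac{w_j}{s}\Big(\frac{e_j}{A_j}-\frac1{r_j}\Big)=u_j\,\frac{\kappa}{q_j}\,(e_j-q_j),$$
$$\frac{w_j}{s}\Big(\frac{1-e_j}{A'_j}-\frac1{r_j}\Big)=-\frac{\kappa}{1-\kappa}\,u_j\,\frac{1-\kappa}{1-q_j}\,(e_j-q_j).$$

Let $\vartheta_j$ be either $\kappa/q_j$ or $(1-\kappa)/(1-q_j)$, and let $J_j=\mathbf 1\{|q_j/\kappa-1|\le\varepsilon_n\}$. Both depend only on $\zeta_1,\dots,\zeta_{j-1}$. The variables
$$J_ju_j\{\vartheta_j(e_j-q_j)-(\eta_j-\kappa)\},\qquad j\in\mathcal E_K,$$
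read as zero when $J_j=0$, are martingale differences. Their conditional variances are at most
$$2J_ju_j^2\{(\vartheta_j-1)^2q_j+|q_j-\kappa|\}\le C\varepsilon_n\kappa u_j^2 .$$
By (7) and Doob's inequality, their partial sums are uniformly $o_P(1)$. On (8), all these $J_j$ equal one.

Now let $j\in\mathcal E\setminus\mathcal E_K$. On $\Omega_K$, the increment for the first sample is exactly $-\kappa u_j=u_j(\eta_j-\kappa)$. The increment for the second sample is $\kappa u_jq_j/(1-q_j)$. By (8), it differs from $-\frac{\kappa}{1-\kappa}u_j(\eta_j-\kappa)$ by at most $C\varepsilon_n\kappa u_j$. By (7), these errors sum to $O(\varepsilon_n)$. This proves (9).

Since $s\to0$, both $L_1$ and $L_2$ converge to $L_*$ in probability. Lemma 2 and (9) give
$$(1-\kappa)\hat m^\pi/s=\int g\,d\nu+o_P(1)=U+o_P(1).$$

*Step 3: the variance.* We have
$$\frac{\hat\sigma^{\pi2}}{a_n^2}=\sum_{e_j=1}\frac{g_{L_1}(Y_j)^2}{A_j(A_j-1)}+\sum_{e_j=0}\frac{g_{L_2}(Y_j)^2}{A'_j(A'_j-1)}.$$
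Multiply by $(1-\kappa)^2/s^2$. By (8) and Lemma 2, on $\Omega_K$ the result is
$$(1-\kappa)^2\sum_{\mathcal E_K}e_j\{x_j^2+o_P(1)u_j^2\}+\kappa^2\sum(1-e_j)\{x_j^2+o_P(1)u_j^2\},$$
with $o_P(1)$ uniform in $j$. The error terms are negligible by (7). Since $\mathbb E\sum_{\mathcal E_K}J_ju_j^2|e_j-\eta_j|\le K\varepsilon_n$, we may replace $e_j$ by $\eta_j$. This gives $V$. ∎

**Lemma 5.** *For a regular sequence, $Q^\pi\xrightarrow{d}\mathcal N(0,1)$ if and only if $\hat\gamma_n\to0$. In that case $\hat\sigma^\pi/\tilde\sigma\to1$ in probability.*

*Proof. Step 1: all non-negligible coefficients are positive.* Call $j\in\mathcal E$ *early* if $Y_j\le t_1$ and *late* otherwise. For late $j$ we have $x_j\ge cu_j$. Let $u^*$ be the largest early $u_j$, or zero if there is none.

The $u_j$ increase with $j$, and $\kappa\psi(u_j)=(1\wedge u_j)w_j/(r_js)$. By regularity, $\sum w_j/r_j$ is bounded and its late part is bounded away from zero. Hence
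$$\kappa\sum_{\rm early}\psi(u_j)\le C\,\frac{1\wedge u^*}{s},\qquad \kappa\sum_{\rm late}\psi(u_j)\ge c\,\frac{1\wedge u^*}{s}.$$
The two sums add up to one. It follows that
$$u^*=O(s)\to0,\qquad \kappa\sum_{\rm late}\psi(u_j)\ge c. \tag{10}$$

Write $X_j=x_j(\eta_j-\kappa)$, $U'=\sum_{u_j\le1}X_j$ and $v=\mathbb EU'^2=\kappa(1-\kappa)\sum_{u_j\le1}x_j^2$. Then
$$v\le C,\qquad \sum_{u_j\le1}\mathbb E(|X_j|^3+X_j^4)+\sum_{u_j>1}\mathbb E|X_j|\le C\hat\gamma_n\le C. \tag{11}$$

*Step 2: sufficiency.* Let $\hat\gamma_n\to0$. By (10), $v$ is bounded away from zero. By (11), the terms with $u_j>1$ are negligible in both $U$ and $V$. Lyapunov's theorem gives $U/\sqrt v\xrightarrow{d}\mathcal N(0,1)$, and Chebyshev's inequality gives $V/v\to1$ in probability. Lemma 4 yields the limit of $Q^\pi$, and also
$$\hat\sigma^{\pi2}=\{1+o_P(1)\}\,n\kappa^2s^2\sum_{u_j\le1}x_j^2 .$$
By Lemma 2, $\tilde\sigma^2=n\kappa^2s^2\sum_{u_j\le1}\{x_j^2+o(1)u_j^2\}$. Since $v\ge c$ and $\kappa\sum_{u_j\le1}u_j^2\le1$, the ratio tends to one.

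*Step 3: necessity when $\kappa_0=1/2$.* In this step and the next, suppose that $Q^\pi\xrightarrow{d}\mathcal N(0,1)$ while $\hat\gamma_n\ge c$ along a subsequence. By (4) and (10), eventually $\kappa\sum_{\rm late}\chi(x_j)\ge c$.

If $\kappa_0=1/2$, the $x_j$ are bounded, $\sum x_j^2\asymp1$ and $V=\{1/4+o(1)\}\sum x_j^2$. Along a further subsequence, $\sum x_j^2$ converges and $\max|x_j|\to x_*>0$. By Lemma 4, $U$ then has a normal limit. But the factor belonging to the largest $|x_j|$ shows that
$$\limsup|\mathbb Ee^{\mathrm itU}|\le|\cos(tx_*/2)| .$$
This is impossible, because a normal characteristic function has no zeros.

*Step 4: necessity when $\kappa_0<1/2$.* We show that the limit of $Q^\pi$ would have a negative mean. By (11), $U$ and $\sqrt V$ are bounded in $L^1$. Pass to a subsequence along which $(U,V,Q^\pi)\xrightarrow{d}(U_0,V_0,Z)$. Then $U_0$ is integrable and $Z$ is standard normal. Since $\mathbb P(Q^\pi=0)\to0$, Lemma 4 gives $U_0=Z\sqrt{V_0}$.

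For $\lambda>0$, let $\theta_j=\exp\{-\lambda(1-2\kappa)x_j^2\}$. By independence,
$$\mathbb E[Ue^{-\lambda V}]=-\mathbb E[e^{-\lambda V}]\sum\frac{\kappa(1-\kappa)\,x_j\,(1-\theta_j)}{1-\kappa+\kappa\theta_j}.$$
The early terms of the sum contribute at most $\lambda\kappa\sum_{\rm early}|x_j|^3\le C\lambda u^*\to0$ in absolute value. Each late term is at least $c(1\wedge\lambda)\kappa\chi(x_j)$, with $c$ independent of $\lambda$.

Eventually every $j$ with $u_j>1$ is late, so $U\ge U'-C$ by (7). The negative parts of $Ue^{-\lambda V}$ are therefore uniformly integrable. Fatou's lemma gives
$$\mathbb E[U_0e^{-\lambda V_0}]\le-c\,(1\wedge\lambda)\,\mathbb E[e^{-\lambda V_0}]<0\qquad\text{for all }\lambda>0 .$$
Letting $\lambda\to\infty$ yields $0=\mathbb E[U_0;V_0=0]\le-c\,\mathbb P(V_0=0)$. Thus $V_0>0$ almost surely. As $\mathbb E|Z|<\infty$, Fubini's theorem applies, and
$$0=\mathbb EZ=\mathbb E[U_0V_0^{-1/2}]=\frac1{\Gamma(1/2)}\int_0^\infty\lambda^{-1/2}\,\mathbb E[U_0e^{-\lambda V_0}]\,d\lambda<0 .$$
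This is a contradiction. ∎

### Proof of Theorem 1

*Step 1: (i) and (ii) are equivalent.* Put
$$W_j=\frac{\Delta_jw_j}{b_ny(Y_j)},\qquad \Sigma=\sum_{j=1}^n\{1\wedge\kappa\psi(W_j)\},\qquad \Sigma'=\sum_{j=1}^n\{1\wedge\kappa\chi(W_j)\}.$$
In the original order of the observations, these are sums of independent terms. By (1), (2) and (4), $\mathbb E\Sigma=1$, $\mathbb E\Sigma'=\gamma_n$, and both variances are at most $\gamma_n$.

Let $\theta=n_1s/b_n$. We work on the event in Lemma 3a), on which $u_j\asymp W_j/\theta$ for $j\in\mathcal E$. (By passing to subsequences, we may assume that $\kappa$ converges.) For some $c_0\in(0,1)$, it follows that
$$c_0\le\kappa\sum\psi(W_j/\theta)\le C,\qquad \hat\gamma_n\asymp\kappa\sum\chi(W_j/\theta).$$

Let $\gamma_n\to0$. Then $\Sigma\to1$ and $\Sigma'\to0$ in probability. If $\Sigma'<1$, no term of either sum is truncated. Hence (4) shows that $\theta\asymp1$ with probability tending to one, and then $\hat\gamma_n\le C\Sigma'\to0$.

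Conversely, let $\gamma_n\ge d>0$ along a subsequence. The Paley–Zygmund inequality gives $\mathbb P(\Sigma'\ge d/2)\ge d/8$. With $K=16/d$, the event $\{\Sigma'\ge d/2,\ \Sigma\le K\}$ thus has probability at least $d/16$. Set $\Theta=2K/c_0$. On this event there are two cases.

- If $\theta\le\Theta$, then $\kappa\sum\chi(W_j/\theta)\ge\Theta^{-3}d/2$.
- If $\theta>\Theta$, the indices with $\kappa\psi(W_j)<1$ contribute at most $K/\Theta=c_0/2$ to $\kappa\sum\psi(W_j/\theta)$. There are at most $K$ other indices, so one of them has $\kappa\psi(W_j/\theta)\ge1/\Theta$. By (4), it has $\kappa\chi(W_j/\theta)\ge\Theta^{-2}$.

In both cases $\hat\gamma_n\ge c$, so (ii) fails.

It remains to treat (iii). By the subsequence principle, we may assume that $\kappa\to\kappa_0$ and $n_1\kappa\to k_0\in[0,\infty]$. Let
$$\rho=\mathbb P(\Delta_{11}=1,\ \bar G_2(Y_{11})=0).$$
By (A), $\rho>0$ if and only if $F_1$ gives positive mass to $\{\bar G_2=0\}$.

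*Step 2: the case $\rho=0$ or $k_0=\infty$.* Here $n_1y(t)\to\infty$ for $(\Lambda_1+\Lambda_2)$-almost every $t$. By (3), $s=\sum_{\mathcal E}(1\wedge u_j)w_j/r_j$. On the event in Lemma 3a), the inequality $s>\varepsilon$ therefore implies
$$\varepsilon<C_\varepsilon\sum_{j\in\mathcal E}\Big(1\wedge\frac{w_j}{n_1y(Y_j)}\Big)\frac{w_j}{ny(Y_j)}.$$
The sum has expectation $\int\{1\wedge w/(n_1y)\}\,w\,d\Lambda_{(n)}$, which tends to zero by dominated convergence. Thus $s\to0$ in probability.

Together with Lemma 3, this shows that every subsequence has a further one along which the data are almost surely regular. If (ii) or (iii) holds, the subsequence can be chosen so that this convergence is almost sure as well. Lemma 5 then gives the other statement and the assertion about $\tilde\sigma$.

*Step 3: the case $\rho>0$ and $k_0<\infty$.* Now $\kappa_0=0$. We show that both (i) and (iii) fail.

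Suppose that $\gamma_n\to0$. By (5), $1\le C\varepsilon n_1/b_n+\gamma_n/\varepsilon$ for every $\varepsilon\in(0,1]$, so $b_n=o(n_1)$. Hence $1\le1/(\kappa b_n)\le1/\kappa$ for large $n$. With probability at least $\kappa\rho$ we have $\xi\ge1/\kappa$. Thus $\gamma_n\ge\rho n_1/b_n\to\infty$, a contradiction.

Let $B$ be the event that the first permuted sample consists only of members of group 2. It is independent of the data, and
$$\mathbb P(B)\ge(1-n_1/n_2)^{n_1}\to e^{-k_0}>0 .$$
Given $B$, the first permuted sample is an i.i.d. sample from group 2. The second is a pooled sample with group sizes $n_1$ and $n_2-n_1$. Apply Lemmas 2 and 3 to each. Given $B$, we find that $\hat m^\pi\to\mu_2-\mu_*$ and $\hat\sigma^\pi/a_n\to0$ in probability, with $\hat\sigma^\pi>0$ with probability tending to one.

Here $d\Lambda_*=d\Lambda_2+\mathbf 1\{y_2=0\}\,d\Lambda_1$. So $1-S_*$ consists of $F_2$ and a positive additional mass at times $t\ge\tau_{0,2}>\mu_2$. Hence $\mu_*>\mu_2$, and $Q^\pi\to-\infty$ in probability given $B$. Thus $Q^\pi$ is not tight, and (iii) fails. If $k_0=0$, then $Q^\pi\to-\infty$ in probability unconditionally. ∎

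### Proof of Theorem 2

We use the following standard fact [3, Lemma 1]. Slow variation of $M_i$ is equivalent to each of the relations
$$x^2\mathbb P(\xi_i>x)=o(M_i(x)),\qquad x\,\mathbb E[\xi_i;\xi_i>x]=o(M_i(x)),\qquad \mathbb E[\xi_i^3;\xi_i\le x]=o(xM_i(x)) \tag{12}$$
as $x\to\infty$. The counterexamples rest on one more lemma.

**Lemma 6.** *Let $t_n$ be times with $y(t_n)>0$, and put $z_n=w(t_n)/y(t_n)$. Suppose that, along a subsequence,*
$$n_1\mathbb P(\Delta=1,Y\ge t_n)\asymp1,\qquad n_1\mathbb E[\xi^2;Y<t_n]=O(z_n^2).$$
*Then $\gamma_n\not\to0$.*

*Proof.* Suppose that $\gamma_n\to0$. On $\{\Delta=1,Y\ge t_n\}$ we have $\xi\ge z_n$. So $\gamma_n\ge c\{1\wedge\chi(z_n/b_n)\}$, and hence $z_n=o(b_n)$. Splitting the expectation in (5) at $t_n$ gives $1\le O(z_n^2/b_n^2)+C\varepsilon^2+\gamma_n/\varepsilon$. This is false for small $\varepsilon$ and large $n$. ∎

*Sufficiency in a)–d).* By Theorem 1, we have to show that $\gamma_n\to0$. Since $\chi(x)\le x^2(1\wedge x)$,
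$$\gamma_n\le\frac{n_1}{b_n^2}\sum_{i=1}^2\int\frac{w^2}{y}\Big(1\wedge\frac{w}{b_ny}\Big)d\Lambda_i . \tag{13}$$
By (5), $n_1/b_n^2$ is bounded and $b_n\to\infty$. For the first assertion of a), insert $y\ge y_2/2$. For b), insert $y\ge\kappa y_i\ge cy_i$ in the $i$-th integral. In both cases, dominated convergence gives $\gamma_n\to0$.

For the second assertion of a), we have $y\asymp y_1\asymp y_2$ uniformly in $\kappa$. Write $\mathbb E_i$ for expectation under group $i$. By (4) and (12),
$$\mathbb E_i\chi(\xi/b_n)\le C\,\mathbb E\chi(\xi_i/b_n)=o\big(M_i(b_n)/b_n^2\big)=o(1)\,\mathbb E_i[1\wedge(\xi/b_n)^2].$$
Average over the groups, multiply by $n_1$, and use (1) and $1\wedge x^2\le\psi(x)\wedge\kappa^{-1}$. This gives $\gamma_n\to0$.

In c), we have $\xi\le C/\kappa$, because $\tau_{0,i}<\infty$ and $y_i(\tau_{0,i})>0$. By (1), (4) and (5),
$$\gamma_n\le C/(\kappa b_n)\le Cn/n_1^{3/2}\to0 .$$

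In d), let $n_2=o(n_1^2)$, that is, $n_1\kappa\to\infty$. Equation (1) gives $1\ge\rho n_1\kappa\{\psi(1/(\kappa b_n))\wedge2\}$. Hence $(\kappa b_n)^2\ge\rho n_1\kappa\to\infty$ for large $n$. Inserting this and $y\ge\kappa y_1$ in (13), we obtain
$$\gamma_n\le\frac1\rho\int\frac{w^2}{y_1}\Big(1\wedge\frac{w}{\kappa b_ny_1}\Big)d(\Lambda_1+\Lambda_2).$$
The function $w^2/y_1$ is $\Lambda_1$-integrable by (V). It is $\Lambda_2$-integrable because $\{y_2>0\}$ is bounded and $y_1\ge\rho$ there. So $\gamma_n\to0$. The remaining assertions of d) were shown in Step 3 of the proof of Theorem 1.

*Necessity in b) and c).* Put $k=n_1\kappa$, so that $k\kappa=n_1^3/n^2$. If the condition in c) fails, there is a subsequence along which $k\kappa$ is bounded, and then $\kappa\to0$. If the condition in b) fails, there is a subsequence along which $\kappa\to0$ and $k\kappa$ is either bounded or tends to infinity.

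If $k$ is bounded along a further subsequence, Setting 4 is a counterexample by d). We may therefore assume that $k\to\infty$.

Let $\alpha=1$ if $k\kappa$ is bounded, and $\alpha=(k\kappa)^{-1/2}$ otherwise. Let $f=1/(k\alpha)$. In both cases $f/\alpha\to0$ and $k\kappa\alpha^2=O(1)$. Choose a sparse subsequence, indexed by $l\ge1$, such that
$$\alpha_{l+1}\le\alpha_l\le1,\qquad \kappa_{l+1}\le(\kappa_l\alpha_l)^2,\qquad f_{l+1}\le f_l/2,\qquad \sum_lf_l/\alpha_l\le1/2 .$$

Let $I_l=[1-2^{-2l},\,1-2^{-2l-1}]$, and define the two groups as follows.

- $F_1$ spreads mass $f_l$ uniformly over $I_l$, and $p_1=1-\sum_lf_l$.
- $\bar G_1=\alpha_l$ and $\bar G_2=\kappa_l\alpha_l$ on $I_l$. Both equal $1$ at zero and are linear on the remaining gaps in $[0,1)$.
- If $\alpha_l\equiv1$, then $\bar G_1$ falls linearly to zero on $[1,2]$. Otherwise $\bar G_1(1)=0$. In both cases $\bar G_2(1)=0$.
- $p_2=1/2$, and $F_{u,2}$ is uniform on a compact subinterval of $(0,1)$ centered at $\mu_1$.

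Then $m=0$, $\tau_{0,2}<\tau_2$ and $\int dF_1/\bar G_1\le1/2$. So both groups satisfy (V). If $k\kappa$ is bounded, we also have $\tau_{0,1}=1<2=\tau_1$.

At the $l$-th pair of sample sizes, let $t_n$ be the left endpoint of $I_l$. For large $l$,
$$n_1\mathbb P(\Delta=1,Y\ge t_n)=k_l\sum_{h\ge l}\alpha_hf_h\in[1,2].$$
Events of group 2 have bounded weight $\xi$. Events of group 1 before $t_n$ have total probability at most $\kappa_l$ and weight at most $C/(\kappa_{l-1}\alpha_{l-1})$. Hence $\mathbb E[\xi^2;Y<t_n]\le C$. Finally, $y(t_n)\le2\kappa_l\alpha_l$, so that $n_1/z_n^2\le4k_l\kappa_l\alpha_l^2=O(1)$. By Lemma 6 and Theorem 1, the permutation limit is not normal. ∎

### Proof of Corollary 1

By Theorems 1 and 2b), it suffices to show that $\tilde\sigma^2\to\sigma_*^2\in(0,\infty)$. Since $\hat\gamma_n\to0$ and $\kappa_0>0$, all $u_j$ with $j\in\mathcal E$ are at most one with probability tending to one. By Lemma 3a) and the identity for tied events,
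$$\tilde\sigma^2=\{1+o_P(1)\}\,\frac1n\sum_{j\in\mathcal E}\frac{n^2\,\hat g(Y_j)^2}{R(Y_j)^2\,(1-\hat\Lambda\{Y_j\})}.$$
We have $y/y_*\to1$ uniformly on $\{y_*>0\}$. By Lemmas 2 and 3, we may therefore replace $\hat g$, $R/n$ and $\hat\Lambda$ by $g$, $y_*$ and $\Lambda_*$. The error is $o_P(1)\,n^{-1}\sum_{\mathcal E}w_j^2/y_*(Y_j)^2$.

By (V), the variable $\Delta\,w(Y)^2/y_*(Y)^2$ is integrable in each group. The law of large numbers shows that the error vanishes and that the limit is $\sigma_*^2<\infty$. It is positive because $\Lambda_*(t_1,\infty)>0$ and $g>0$ on $(t_1,\infty)$. ∎

### Proof of Corollary 2

We deduce the one-sample limit from Theorem 1 by means of a very large auxiliary sample. Fix $i$. For a sample of size $k$ from group $i$, write $\hat\mu_{(k)}$ for the estimator and $D_k$ for its estimated standard error, that is, the value of $\hat\sigma_i/\sqrt{n_i}$ at $n_i=k$.

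By the remark after Lemma 3, there are $\varepsilon_k>0$ with $\mathbb P(D_k<\varepsilon_k)\to0$. By the same remark, there are $k'\ge k$ with
$$\mathbb P\big(|\hat\mu_{(k')}-\mu_i|+D_{k'}>\varepsilon_k/k\big)\to0 .$$

Take independent samples of sizes $k$ and $k'$, both from group $i$. By Theorem 2a), their permutation limit is normal. The permuted data have the same law as the original data, and $\tilde\sigma$ is a symmetric function of the pooled sample. By the choice of $k'$, the second sample contributes $o_P(D_k)$ to both the estimation error and the standard error. Therefore
$$(\hat\mu_{(k)}-\mu_i)/D_k\xrightarrow{d}\mathcal N(0,1),\qquad a_nD_k/\tilde\sigma\to1\ \text{ in probability}.$$

By symmetry, the second relation also holds for the independent copy $D_k'$ computed from $k$ members of the second sample. Thus $D_k/D_k'\to1$ in probability. Let $d_{i,k}$ be a median of $D_k$. With probability at least $1/2$ each, $D_k'\le d_{i,k}$ and $D_k'\ge d_{i,k}$. Independence then forces $D_k/d_{i,k}\to1$ in probability.

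For the actual samples, the variables $(\hat\mu_i-\mu_i)/d_{i,n_i}$ are thus independent and asymptotically standard normal. Moreover,
$$\hat\sigma^2/a_n^2=\{1+o_P(1)\}(d_{1,n_1}^2+d_{2,n_2}^2).$$
This proves the first assertion. If $\gamma_n\to0$, Theorem 1 shows that $q^\pi_\alpha$ converges in probability to the standard normal quantile. Together with $\hat\sigma/a_n\to0$, this gives the assertions about the test and the interval. ∎
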